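# Asymptotic Independence in a Bike Sharing System with Walking Customers: A Proof for Exponential Rides and a Counterexample for Erlang Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large bike sharing systems are often dimensioned through the fixed point of a mean-field equation. This paper asks whether the fixed point describes the steady state when a customer who finds an empty station may walk to a bounded number of other stations. For identical stations and uniform routing, the fixed point is unique, and it depends on the travel times only through the mean riding time. Its validity, however, depends on their distributions.

Firstly, we prove that if the riding times are exponential, then the empirical measure converges to the fixed point as time and the number of stations grow in any manner. This holds for all parameter values, for renewal arrivals, and for every walking-time distribution with finite mean. Secondly, for every station capacity and every positive bound on the number of walks, we construct systems with Poisson arrivals and Erlang riding and walking times whose stations are not asymptotically independent in steady state. Every limit of their stationary distributions gives mass zero to the fixed point. These examples have high demand and nearly deterministic rides.

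## 1. Introduction

A station of a bike sharing system is called problematic if it is empty or full. A rider who meets a full station rides on, and a pedestrian who meets an empty station often walks on. Li, Chen, Fan, Xu and Ma [1] proposed a model with both kinds of search. They computed the probability of problematic stations from a mean-field fixed point, and inferred asymptotic independence and the interchange of the limits $N\to\infty$ and $t\to\infty$ from the uniqueness of that point. They left general distributions and renewal arrivals as an open problem [1, Remark 2(3) and Section 8].

Uniqueness does not exclude oscillations. Hence the basic question is whether the fixed point describes the steady state at all. The related literature falls into three groups.

**Bike sharing without walks.** If customers are lost at empty stations, the network has product form. Fricker, Gast and Mohamed [3] gave a Lyapunov function for exponential rides, and Fricker and Tibi [4] derived asymptotic independence from the product form. Mohamed [5] recently obtained a finite-horizon limit with distance-dependent riding times.

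**Searching customers.** Walking customers take the model outside this product-form class. Fricker and Gast [2] discussed a variant with a search for bikes. They reported that in simulations neither this variant nor other trip-time distributions change the behavior much, and they stressed that excluding oscillations is in general difficult. Cuesta et al. [6] proved global convergence for a loss system with instantaneous retrials.

**The Poisson hypothesis.** Rybko and Shlosman [7] proved relaxation for symmetric networks of single servers through a self-averaging property, and found violations for special service times. Rybko, Shlosman and Vladimirov [8] built a multiclass priority network whose limiting process oscillates. They noted that a statement about the stationary distributions of the finite networks would be stronger. Benaïm and Le Boudec [9] gave a mean-field model with a unique fixed point and a limit cycle.

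This paper makes two contributions. The first is a proof that **exponential rides suffice**, whatever the walking-time distribution with finite mean and whatever the parameters (Theorems 2 and 3). The proof adds three dissipation inequalities, in the sense of Willems [10]. Two of them are contraction estimates in the spirit of self-averaging. The third uses a relative entropy of shifted tail probabilities, and it is related to Rolski's theorem that fluctuating input lengthens a queue [11]. Their indefinite terms cancel exactly.

The second contribution is a proof that **asymptotic independence can fail for Erlang times**, even if each customer walks at most once (Theorems 4 and 5). In the mean-field limit, riders and walkers can sustain a wave under constant demand. The result concerns the stationary distributions of the finite systems, and not only the limiting equation.

Sections 2 and 3 describe the model and its fixed point. Sections 4 and 5 treat exponential rides. Sections 6 and 7 treat Erlang times, and Section 8 concludes.

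## 2. Model Description

In this section, we describe the system of [1] with general distributions.

**(1) The stations.** There are $N$ stations with $K\ge1$ docks each, and $\lfloor NC\rfloor$ bikes, where $C>0$ is real. Every visit of a customer is made to a station chosen uniformly at random.

**(2) The arrivals.** Customers arrive on foot according to a fixed renewal process of rate one, run at speed $N\lambda$.

**(3) The walks.** A pedestrian who finds a bike takes it and starts a ride. At an empty station she starts a walk, unless she has already walked $\omega$ times, in which case she leaves. Here $0\le\omega<\infty$. Walking times have a law $H$ on $(0,\infty)$ with mean $1/\gamma<\infty$.

**(4) The rides.** A rider who finds a free dock returns the bike and leaves. At a full station she starts another ride. Riding times have a law $G$ with mean $1/\mu<\infty$.

All choices and durations are independent. At time $0$ nobody is walking, and the bikes are parked or starting a ride in an arbitrary way.

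Let $X_i^N(t)$ be the number of bikes at Station $i$, and let $Y_k^N(t)$ be the fraction of stations with $k$ bikes. For a probability vector $y=(y_0,\dots,y_K)$ we write
$$u_k=\sum_{i\ge k}y_i,\qquad u_0=1,\qquad u_{K+1}=0,\qquad m=\sum_{k=1}^Ku_k .$$

## 3. The Mean-Field Equations

In this section, we set up the mean-field equations and find their fixed point.

Let $a(t)$ be the rate per station of visits by riders. Let $b_j(t)$ be the rate of visits by pedestrians who have walked $j$ times. Write $H*f(t)=\int f(t-v)H(dv)$. The equations are
$$u_k'=ay_{k-1}-by_k,\qquad 1\le k\le K, \tag{1}$$
$$b=\sum_{j=0}^\omega b_j,\qquad b_0=\lambda,\qquad b_{j+1}=H*(b_jy_0), \tag{2}$$
$$a=G*(bu_1+ay_K),\qquad C=m(t)+\int_0^\infty G((v,\infty))\,(bu_1+ay_K)(t-v)\,dv .$$
For exponential $G$, the last line reduces to
$$a=\mu r,\qquad r=C-m\ge0. \tag{3}$$
The passage to the limit is justified in Sections 5 and 7 for the cases that we use.

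For $c>0$, let $\pi_k(c)=c^k/\sum_{i=0}^Kc^i$, and let $\bar m(c)$ be the mean of $\pi(c)$. These laws increase strictly with $c$ in the stochastic order, and
$$1-\pi_0(c)=c\,(1-\pi_K(c)). \tag{4}$$

**Theorem 1.** *There is exactly one constant solution. It is given by*
$$p=\pi(\rho),\qquad b^*=\lambda\sum_{j=0}^\omega p_0^j,\qquad a^*=\rho b^*,$$
*where $\rho$ is the unique root of*
$$C=\bar m(\rho)+\frac\lambda\mu\,\frac{1-\pi_0(\rho)^{\omega+1}}{1-\pi_K(\rho)} . \tag{5}$$

**Proof.** For a constant solution, (1) gives $y=\pi(a/b)$ and (2) gives $b_j=\lambda y_0^j$. By (4), the condition $C=m+a/\mu$ is (5). The right side of (5) increases continuously from $0$ to $\infty$. ∎

A star will denote a value at the fixed point.

**Remark 1.** In [1], the two rates are taken to be $\lambda+\gamma\sum_{j=1}^\omega y_0^j$ and $\mu(C-m)/(1-y_K)$. They differ from the rates (2) and (3), which Section 5 derives from the stochastic model. In particular, the true fixed point does not depend on $\gamma$. Our results concern the stochastic model.

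## 4. Three Dissipation Inequalities

In this section, $G$ is exponential. We show that the mean-field equations have no solution on the whole time axis other than the fixed point.

An *entire solution* is a solution of (1)–(3) for all $t\in\mathbb R$. For such a solution, $0\le b_j\le\lambda$, $b\ge\lambda$, and all components are Lipschitz. We fix one and put
$$\alpha=\frac a{a^*}=\frac r{r^*},\qquad\beta=\frac b{b^*},\qquad\xi=\frac{u_1}{u_1^*},$$
$$\Phi(x)=x\log x-x+1,\qquad \ell(x)=x\Phi(1/x)=x-1-\log x .$$

We write $f\preceq g$ if there is a bounded function $V\ge0$ on $\mathbb R$ with two properties. Firstly,
$$V(t_2)+\int_{t_1}^{t_2}f\le V(t_1)+\int_{t_1}^{t_2}g\qquad\text{for all }t_1<t_2 .$$
Secondly, if the solution tends to the fixed point as $t\to-\infty$, then $V(t)\to0$ as $t\to-\infty$. Such inequalities can be added and multiplied by positive constants.

Let $\sigma^*=u_1^*=1-p_0$. For a level $\sigma\in(0,1)$, set $[x]=x^+$ if $\sigma<\sigma^*$, and $[x]=(-x)^+$ if $\sigma>\sigma^*$. In both cases $[\cdot]$ is convex and positively homogeneous. Direct integration gives
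$$\int_0^1[\sigma-x]\,\frac{d\sigma}\sigma\le\sigma^*\Phi(x/\sigma^*)\quad\text{for }x\ge0,\qquad\text{with equality if }x\le1. \tag{6}$$

### 4.1 The walkers

**Lemma 1.** $\ell(\beta)\preceq\beta\Phi(\xi)$.

**Proof.** Put $b_j^\sigma=\lambda(1-\sigma)^j$ and
$$\theta(\sigma)=\sigma\sum_{j=0}^\omega b_j^\sigma=\lambda\bigl(1-(1-\sigma)^{\omega+1}\bigr).$$
Let $\varphi_j=[b_jy_0-b_{j+1}^\sigma]$. Jensen's inequality gives $H*\varphi_j\ge[b_{j+1}-b_{j+1}^\sigma]$. Since $y_0=(1-\sigma)+(\sigma-u_1)$, we also have
$$\varphi_j\le(1-\sigma)[b_j-b_j^\sigma]+b_j[\sigma-u_1].$$
Define
$$V_\sigma(t)=\sum_{j<\omega}\int_0^\infty H((v,\infty))\,\varphi_j(t-v)\,dv .$$
Using $b_0=b_0^\sigma$, we obtain
$$V_\sigma'=\sum_{j<\omega}(\varphi_j-H*\varphi_j)\le b[\sigma-u_1]-\sigma\sum_{j=0}^\omega[b_j-b_j^\sigma]\le b[\sigma-u_1]-[\sigma b-\theta(\sigma)].$$
Since $\theta$ is increasing, $[\sigma b-\theta(\sigma)]\ge[\sigma b-\theta(\sigma^*)]$ on both sides of $\sigma^*$. Moreover, $\theta(\sigma^*)/b=\sigma^*/\beta\le1$. By (6), the function $V=\int_0^1V_\sigma\,d\sigma/\sigma$ therefore satisfies, in integrated form,
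$$V'\le\sigma^*b\,\bigl(\Phi(\xi)-\Phi(1/\beta)\bigr)=\sigma^*b^*\bigl(\beta\Phi(\xi)-\ell(\beta)\bigr).$$
We always have $\varphi_j\le\lambda$, and $\varphi_j\le\lambda\omega\sigma$ for $\sigma<\sigma^*$. As $H$ has finite mean, $V$ is bounded. Each $\varphi_j$ vanishes at the fixed point, so the condition at $-\infty$ follows by dominated convergence. ∎

### 4.2 Contraction at a station

**Lemma 2.** $\beta\Phi(\xi)\preceq\beta\Phi(\alpha/\beta)$.

**Proof.** Given $\sigma$, choose $c$ with $1-\pi_0(c)=\sigma$. Put $e_k=\sum_{i\ge k}\pi_i(c)-u_k$. Then $e_0=e_{K+1}=0$, and
$$e_k'=a(e_{k-1}-e_k)+b(e_{k+1}-e_k)+(cb-a)\pi_{k-1}(c).$$
Hence, almost everywhere,
$$[e_k]'\le a([e_{k-1}]-[e_k])+b([e_{k+1}]-[e_k])+\pi_{k-1}(c)[cb-a].$$
Let $V_\sigma=\sum_{k=1}^K[e_k]$. Summing over $k$, and using (4) and the monotonicity of $\pi_K$, we get
$$V_\sigma'+b[\sigma-u_1]\le[\sigma b-(1-\pi_K(c))a]\le[\sigma b-(1-p_K)a].$$
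Note that $(1-p_K)a/b=\sigma^*\alpha/\beta$. Integration against $d\sigma/\sigma$ and (6) give the inequality. The function $\int_0^1V_\sigma\,d\sigma/\sigma$ has the required properties, because $V_\sigma\le K$, $V_\sigma\le K\sigma$ for $\sigma<\sigma^*$, and $V_\sigma=0$ at the fixed point. ∎

### 4.3 The entropy of the tails

**Lemma 3.** $m^*\beta\Phi(\xi)\preceq r^*(\alpha-1)(\beta-\alpha)$.

**Proof.** We construct a smooth function $T(y)\ge0$ with $T(p)=0$ such that, for all $y$ and all rates $a,b\ge0$ in (1),
$$T'\le(a-\rho b)(m-m^*)-\rho b\,m^*\Phi(\xi). \tag{7}$$
The lemma then follows on dividing by $a^*=\rho b^*$, since $m-m^*=-r^*(\alpha-1)$.

**Step one: The derivative.** Assume $\rho\ne1$. Put $p_{K+1}=\rho p_K$ and
$$v_k=(1-\rho)u_k+p_{K+1},\qquad0\le k\le K+1 .$$
This sequence is monotone from $v_0=p_0$ to $v_{K+1}=p_{K+1}$, so it is positive. Also $v_k-p_k=(1-\rho)(u_k-u_k^*)$. Define
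$$T=\frac\rho{(1-\rho)^2}\sum_{k=1}^Kp_k\Phi(v_k/p_k),\qquad\tau_k=\log\frac{v_{k+1}}{\rho v_k}\quad(0\le k\le K).$$
Then
$$\sum_{k=0}^K\tau_k=0,\qquad\sum_{k=0}^K(v_{k+1}-\rho v_k)=(1-\rho)^2(m-m^*). \tag{8}$$
Since $v_k'=a(v_{k-1}-v_k)+b(v_{k+1}-v_k)$, summation by parts gives
$$T'=\frac\rho{(1-\rho)^2}\sum_{k=0}^K(av_k-bv_{k+1})\tau_k .$$
Now $\rho v_k\tau_k\le v_{k+1}-\rho v_k$, while
$$v_{k+1}\tau_k=v_{k+1}-\rho v_k+v_{k+1}\ell(e^{-\tau_k}). \tag{9}$$
Therefore
$$T'\le(a-\rho b)(m-m^*)-\rho b\,\mathcal D,\qquad\mathcal D=\frac1{(1-\rho)^2}\sum_{k=0}^Kv_{k+1}\ell(e^{-\tau_k}).$$
It remains to prove that $\mathcal D\ge m^*\Phi(\xi)$.

**Step two: Reduction to one variable.** Put
$$h=e^{\tau_0}=v_1/p_1=\rho^K+(1-\rho^K)\xi .$$
For $k\ge1$ we have $v_{k+1}\ge\min(v_1,v_{K+1})=p_1\min(h,\rho^K)$. The function $\tau\mapsto\ell(e^{-\tau})$ is convex, and $\sum_{k\ge1}\tau_k=-\log h$. By Jensen's inequality,
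$$\mathcal D\ge g(\xi):=\frac{p_1}{(1-\rho)^2}\Bigl(\Phi(h)+K\min(h,\rho^K)\,\ell(h^{1/K})\Bigr).$$
Clearly $g(1)=g'(1)=0$. If $\xi=0$, then $m=0$ and $v_1=\dots=v_{K+1}$, so the bound is an equality. In that case $\sum v_{k+1}\tau_k=0$, and (8) and (9) give $g(0)=m^*$.

**Step three: The function $\xi g''(\xi)$ is nondecreasing on $[0,1/u_1^*]$.** Let $d=1-1/K$.

If $\rho>1$, then $h\le\rho^K$, and the bracket in $g$ equals $1-(K+1)h+Kh^{1+1/K}$. Thus $g''$ is a positive multiple of $h^{-d}$, and $h$ decreases with $\xi$.

If $\rho<1$, then $z=\rho^K/h\in(0,1]$ decreases with $\xi$. Differentiating twice shows that $\xi g''(\xi)$ is a positive multiple of
$$f(z)=(1-z)(1+z-d\rho z^d).$$
Bernoulli's inequality gives $(1+d)z-d\le z^{1+d}$. Hence
$$f'(z)=-2z+d\rho z^{d-1}\bigl((1+d)z-d\bigr)\le-2z+dz^{2d}<0,$$
because either $d=0$ or $d\ge1/2$.

**Step four: Conclusion.** Let $\psi=g-m^*\Phi$. Then $\psi(0)=\psi(1)=\psi'(1)=0$, so $\psi''(\xi_0)=0$ for some $\xi_0\in(0,1)$ by Rolle's theorem. The function $\xi\psi''=\xi g''-m^*$ is nondecreasing. Thus $\psi$ is convex to the right of $\xi_0$, and it is nonnegative there. On $[0,\xi_0]$ it is concave with nonnegative end values. Hence $\psi\ge0$, which proves (7) for $\rho\neq1$.

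Finally, (7) is a pointwise inequality whose only parameters are $\rho$ and $K$. As $\rho\to1$, $T$ converges in $C^1$ to $\frac{K+1}2\sum_k(u_k-u_k^*)^2$. So (7) holds for $\rho=1$ with this function. ∎

### 4.4 Uniqueness of the entire solution

**Theorem 2.** *Let $G$ be exponential and let $H$ have finite mean. For all $K,C,\lambda,\mu$ and $\omega$, the fixed point is the only entire solution.*

**Proof.** Add Lemmas 1, 2 and 3 with weights $C$, $r^*$ and $1$. Since $C=r^*+m^*$, the terms $\beta\Phi(\xi)$ cancel, and
$$C\ell(\beta)\preceq r^*\bigl(\beta\Phi(\alpha/\beta)+(\alpha-1)(\beta-\alpha)\bigr)=r^*\alpha\,\bigl(\ell(\beta)-\ell(\alpha)\bigr).$$
As $r^*\alpha=r=C-m$, this reads
$$m\,\ell(\beta)+r\,\ell(\alpha)\preceq0. \tag{10}$$
Both terms are nonnegative, so both are integrable over $\mathbb R$.

From (1), $r'=bu_1-a(1-y_K)\ge\lambda(C-r)/K-\mu r$. Since $r$ is bounded on $\mathbb R$, it follows that $r\ge\lambda C/(\lambda+K\mu)>0$. The two terms in (10) are uniformly continuous, so they tend to zero as $t\to-\infty$. Hence $r\to r^*$, then $m\to m^*>0$, and then $b\to b^*$.

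Every limit of time shifts of $y$ towards $-\infty$ thus solves (1) on $\mathbb R$ with the constant rates $a^*,b^*$. By ergodicity of the $M/M/1/K$ queue, this limit equals $p$. So $y\to p$, and by (2) the whole solution tends to the fixed point at $-\infty$.

Letting $t_1\to-\infty$ in (10) now shows that its left side vanishes identically. Thus $a\equiv a^*$ and $b\equiv b^*$, and consequently $y\equiv p$. ∎

## 5. The Martingale Limit

In this section, we transfer Theorem 2 to the finite system.

**Theorem 3.** *Let $G$ be exponential. For all parameters, every renewal arrival process as in Section 2, and every $H$ with finite mean,*
$$Y^N(t)\longrightarrow p\quad\text{in probability as }\min(N,t)\to\infty .$$
*If the initial placement is exchangeable, then for each fixed $n$, in the same limit,*
$$P\{X_1^N(t)=i_1,\dots,X_n^N(t)=i_n\}\longrightarrow p_{i_1}\cdots p_{i_n}.$$
*In particular, the limits in $N$ and $t$ can be interchanged, and the probability of problematic stations tends to $p_0+p_K$.*

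**Proof.** Take any sequence with $N\to\infty$ and $t_N\to\infty$, and move the time origin to $t_N$. Let $B_j^N$ put mass $1/N$ at each visit of a pedestrian who has walked $j$ times. Simultaneous visits are handled one at a time, and $Y^N(t-)$ denotes the state found by the visitor.

**Step one: The walkers.** The overshoots of a renewal process with finite mean are tight. Hence $B_0^N\to\lambda\,dt$ vaguely, in probability. Also $EB_0^N(I)$ is bounded uniformly over $N$ and unit intervals $I$. Since $EB_{j+1}^N\le H*EB_j^N$, the same bound holds for all $j$.

For a continuous function $\varphi$ with compact support, put $\check\varphi(t)=\int\varphi(t+v)H(dv)$. Reveal the station and the walking time at each visit. Then
$$\int\varphi\,dB_{j+1}^N-\int\check\varphi(t)\,Y_0^N(t-)\,B_j^N(dt) \tag{11}$$
is a sum of martingale differences. Its variance is at most $N^{-1}\int\varphi^2\,d(H*EB_j^N)=O(1/N)$. By the bound on unit intervals, the part $|t|>S$ of the second integral tends to zero in mean as $S\to\infty$, uniformly in $N$. Using $Y_0^N\le1$ and induction, every limit point of $B_j^N$ has a density $b_j\le\lambda$.

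**Step two: The stations.** Let $u^N$ and $m^N$ be the tails and the mean of $Y^N$. Rides end with intensity $\mu(\lfloor NC\rfloor-Nm^N)$. On bounded intervals, up to a uniform error of order $N^{-1/2}$ in $L^2$,
$$u_k^N(t_2)-u_k^N(t_1)=\int_{t_1}^{t_2}\mu(C-m^N)Y_{k-1}^N\,dt-\sum_j\int_{(t_1,t_2]}Y_k^N(t-)\,B_j^N(dt). \tag{12}$$
By Step one, $Y^N$ is tight and its limit points are continuous.

**Step three: The limit.** By (11) and (12), every joint limit point is almost surely an entire solution. By Theorem 2 it is the fixed point, so $Y^N(t_N)\to p$. For exchangeable vectors, this is equivalent to asymptotic independence [12, Proposition 2.2]. ∎

## 6. Erlang Times and Nonlinear Analysis

In this section, we show that the fixed point can lose its stability.

From now on the arrivals are Poisson and $\omega\ge1$. The law $G$ is Erlang of order $L$ with mean $1$, and $H$ is Erlang of order $3$ with mean $1/\gamma$. Let $r_i$ be the number per station of riders in phase $i$. Let $w_{j,i}$ be that of pedestrians in phase $i$ of their $j$th walk. The mean-field equations consist of (1) and
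$$a=Lr_L,\qquad r_1=C-m-\sum_{i\ge2}r_i,\qquad r_i'=L(r_{i-1}-r_i)\quad(i\ge2), \tag{13}$$
$$b_j=3\gamma w_{j,3},\qquad w_{j,1}'=b_{j-1}y_0-3\gamma w_{j,1},\qquad w_{j,i}'=3\gamma(w_{j,i-1}-w_{j,i})\quad(i=2,3).$$
This is a polynomial equation for $z=(u_1,\dots,u_K,r_2,\dots,r_L,w)$. By Theorem 1 it has a unique equilibrium $z^*$ in the state space.

We hold the load $\rho$ fixed and use a parameter $\kappa>0$ defined by $a^*=\kappa L$. That is,
$$\lambda=\frac{\kappa L}{\rho\sum_{j=0}^\omega p_0^j},\qquad C=\bar m(\rho)+\kappa L .$$
We consider two regimes.

- **(A)** $K\ge1$ and $\rho>0$ are fixed, with $\bar m''(\rho)\ne0$.
- **(B)** $\rho<1$ is fixed and $K=L^2$.

Regime (A) contains $\rho=1$ for every $K$, since $\bar m(c)+\bar m(1/c)=K$ gives $\bar m''(1)=-\bar m'(1)<0$. This is the load that minimizes $p_0+p_K$ [2]. In regime (B), $\bar m''(\rho)\to2/(1-\rho)^3$ as $L\to\infty$, and the examples satisfy the inequalities $1\le C<K$ assumed in [1].

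**Theorem 4.** *In either regime, for every sufficiently small $\gamma$ and then every sufficiently large $L$, there is $\kappa_L>0$ with the following properties.*

1. *At $\kappa=\kappa_L$, the equilibrium $z^*$ is asymptotically stable. It has one simple pair of imaginary eigenvalues, and all others have negative real part.*
2. *For $\kappa$ slightly below $\kappa_L$, this pair has positive real part, and there is an asymptotically stable periodic orbit.*

We use the Hopf theorem in the following form [13, Chapter 1]. Suppose that in an analytic family a simple pair of eigenvalues crosses the imaginary axis transversally at $\pm i\nu_L$ when $\kappa=\kappa_L$, and that all other eigenvalues have negative real part. Then there is a smooth branch of periodic orbits of amplitude $\eta$, with
$$\kappa=\kappa_L+\kappa_2\eta^2+o(\eta^2),\qquad\nu=\nu_L+\nu_2\eta^2+o(\eta^2),$$
where $\nu$ is the angular frequency. If $\kappa_2\ne0$ and the branch lies on the unstable side, then the first Lyapunov coefficient is negative. In that case the orbits are asymptotically stable, and so is the equilibrium at $\kappa_L$.

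**Proof of Theorem 4.** Constants in $O(\cdot)$ do not depend on $\gamma$ or $L$, while those in $O_L(\cdot)$ may. The symbol $o(1)$ refers to $L\to\infty$ with $\gamma$ fixed.

**Step one: The characteristic equation.** Write $a=a^*(1+x)$, $b=b^*(1+\tilde x)$ and $e=u-u^*$. Put
$$(D_\pm e)_k=e_{k\pm1}-e_k,\qquad J=-\rho D_--D_+,\qquad\bar p=(p_1,\dots,p_K).$$
Then (1) becomes
$$e'/b^*+Je=(x-\tilde x)\bar p+\rho xD_-e+\tilde xD_+e. \tag{14}$$
For the inner product $\langle e,f\rangle=\sum e_kf_k/p_k$, the matrix $J$ is self-adjoint, with eigenvalues $1+\rho-2\sqrt\rho\cos\frac{j\pi}{K+1}$, $1\le j\le K$. Also $m-m^*=\langle\bar p,e\rangle$, $\|\bar p\|\le1$ and $|e_1|\le\|e\|$. In both regimes, the norms of $D_\pm$ and of $(s+J)^{-1}$, $\operatorname{Re}s\ge0$, are bounded independently of $L$.

Define
$$M(s)=\langle\bar p,(s/b^*+J)^{-1}\bar p\rangle,\qquad P(s)=\bigl((s/b^*+J)^{-1}\bar p\bigr)_1 .$$
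The matrices $e^{-tJ}$ have nonnegative entries. So for $\operatorname{Re}s\ge0$, by (4),
$$|P(s)|\le P(0)=\rho\frac d{d\rho}\bigl(\rho(1-\pi_K(\rho))\bigr)\le1-p_0 .$$
Linearizing (2), the transfer function from $y_0-p_0=-e_1$ to $\tilde x$ is
$$B(s)=\sum_{j=1}^\omega c_j\hat H(s)^j,\qquad\hat H(s)=\Bigl(1+\frac s{3\gamma}\Bigr)^{-3},\qquad c_j=\frac\lambda{b^*}\sum_{n=j}^\omega p_0^{n-1}\le p_0^{j-1}.$$
Thus $|BP|\le1-p_0^\omega$ for $\operatorname{Re}s\ge0$. The transfer function from $x$ to $m-m^*$ is $R=M/(1-BP)$, and it is uniformly bounded on this half-plane.

The equations (13) are linear. A mode $e^{st}$ of $x$ corresponds to the mode $\Gamma(s)e^{st}$ of $\sum_ir_i$, where
$$\Gamma(s)=\kappa L\,\frac{(1+s/L)^L-1}s .$$
Let $\Delta=\Gamma+R$. Eliminating $(e,w)$ by a Schur complement shows that the characteristic polynomial at $z^*$ is a constant multiple of
$$\det(s+b^*J)\,(s+3\gamma)^{3\omega}\,\bigl(1-B(s)P(s)\bigr)\,\Delta(s).$$
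Hence the eigenvalues with $\operatorname{Re}s\ge0$ are the zeros of $\Delta$, with multiplicity.

**Step two: The crossing.** Let $M_0$, $P_0$ and $\bar c_1$ be the positive limits of $M(0)=\rho\bar m'(\rho)$, $P(0)$ and $c_1$ as $L\to\infty$. For $\kappa$ in a compact subset of $(0,\infty)$ we have $b^*\to\infty$, so $M\to M_0$ and $P\to P_0$ locally uniformly. Uniformly in $n\ge1$,
$$\hat H(2\pi in)=i\Bigl(\frac{3\gamma}{2\pi n}\Bigr)^3(1+O(\gamma)).$$
Therefore
$$R_n:=\lim_{L\to\infty}R(2\pi in)=M_0+\frac{i\varepsilon}{n^3}(1+O(\gamma)),\qquad\varepsilon=M_0P_0\bar c_1\Bigl(\frac{3\gamma}{2\pi}\Bigr)^3. \tag{15}$$
Set $\kappa_0=\operatorname{Im}R_1/\pi>0$, and let $\kappa\in[\kappa_0/2,2\kappa_0]$.

A zero of $\Delta$ satisfies
$$(1+s/L)^L=1-\frac{sR(s)}{\kappa L}. \tag{16}$$
If $\operatorname{Re}s\ge0$, this implies $1+|s|^2/L\le(1+c|s|/L)^2$, where $c=\sup|R|/\kappa$. So these zeros stay bounded as $L\to\infty$, and by (16) they approach $2\pi i\mathbb Z$. None approaches $0$, because $\Delta/L\to\kappa(e^s-1)/s$.

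By Rouché's theorem, there is exactly one zero $s_n$ near $2\pi in$ for each fixed $n\ge1$. Taking logarithms in (16) gives
$$L(s_n-2\pi in)\longrightarrow-2\pi^2n^2-2\pi inR_n/\kappa . \tag{17}$$
The convergence is uniform for complex $\kappa$ near our interval, so the derivatives in $\kappa$ converge too. In particular,
$$L\operatorname{Re}s_n\longrightarrow2\pi n\bigl(\operatorname{Im}R_n/\kappa-\pi n\bigr).$$
By (15), the limit is negative for $n\ge2$. For $n=1$ it changes sign at $\kappa_0$, with negative derivative. Hence exactly one simple pair crosses transversally, at some $\kappa_L\to\kappa_0$, and the unstable side is $\kappa<\kappa_L$. It remains to show that $\kappa_2<0$.

**Step three: The nonlinear response.** Consider functions of period $2\pi/\nu$, normed by the sum of the norms of their Fourier coefficients. This norm is submultiplicative, and convolution with $H$ has norm one.

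Given $x$, apply $(\frac1{b^*}\frac d{dt}+J)^{-1}$ to (14). Together with (2), this is a polynomial equation for $(e,\tilde x)$ with uniformly bounded coefficients. Its linearization has a uniformly bounded inverse, because $|BP|\le1-p_0^\omega$. By the implicit function theorem, the unique small periodic solution satisfies
$$m-m^*=\mathcal M_1x+\mathcal M_2(x,x)+O(\|x\|^3).$$
Here $\mathcal M_1$ multiplies the $n$th Fourier coefficient by $R(in\nu)$. The symmetric bilinear map $\mathcal M_2$ is uniformly bounded and commutes with time shifts, so
$$\mathcal M_2(e^{ik\nu t},e^{il\nu t})=q_{k,l}\,e^{i(k+l)\nu t}.$$

The number $q_{k,l}$ is a uniformly Lipschitz function of the multipliers $(in\nu/b^*+J)^{-1}$ and $\hat H(in\nu)$ at $n=k,l,k+l$. Suppose that these three integers are fixed and nonzero, and that $\nu$ is near $2\pi$. Then the multipliers are $J^{-1}+o(1)$ and $O(\gamma^3)$. If they are replaced by $J^{-1}$ and $0$, the response becomes the static one, $m=\bar m(\rho(1+x))$. Consequently,
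$$q_{1,1},\ q_{2,-1}=q+O(\gamma^3)+o(1),\qquad q=\lim_{L\to\infty}\tfrac12\rho^2\bar m''(\rho)\ne0. \tag{18}$$

**Step four: The direction of the branch.** By Step one, the $x$-component of the critical eigenvector is nonzero. We may thus take the first Fourier coefficient $\hat x(1)=\eta>0$ as the amplitude. Then $x=2\eta\cos\nu t+O_L(\eta^2)$.

By (13), the $n$th Fourier coefficient of $m-m^*$ is exactly $-\Gamma(in\nu)\hat x(n)$. Comparing with Step three for $n=0,2,1$ gives
$$\Delta(0)\hat x(0)+2q_{1,-1}\eta^2=O_L(\eta^3),\qquad\Delta(2i\nu)\hat x(2)+q_{1,1}\eta^2=O_L(\eta^3),$$
$$\Delta(i\nu)+2q_{2,-1}\hat x(2)+2q_{0,1}\hat x(0)=O(\eta^2)+O_L(\eta^3).$$
Since $\Delta(0)\ge\kappa L$, along the branch we have
$$\Lambda:=\lim_{\eta\to0}\frac{\Delta(i\nu)}{\eta^2}=\frac{2q_{1,1}q_{2,-1}}{\Delta(2i\nu_L)}+O(1). \tag{19}$$

Write $\nu=2\pi(1+\phi/L)$. By (17), the value of $\phi$ at the bifurcation converges to some $\phi_0$. Expanding $\Gamma$ gives
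$$\Delta(in\nu)\longrightarrow\kappa(\phi-i\pi n)+R_n\qquad(n=1,2), \tag{20}$$
locally in $C^1$ as a function of $(\kappa,\phi)$. Since $\Delta(i\nu_L)=0$, (15) and (20) yield
$$\Delta(2i\nu_L)=R_2-R_1-i\pi\kappa_0+o(1)=-\tfrac{15}8\,i\varepsilon\,(1+O(\gamma))+o(1).$$
By (18) and (19), for $L$ large,
$$\Lambda=\frac{16\,i\,q^2}{15\,\varepsilon}\,(1+O(\gamma)).$$
Let $\phi_2=L\nu_2/(2\pi)$. Differentiating $\Delta(i\nu)$ along the branch and using (20), we obtain
$$(\phi_0-i\pi+o(1))\,\kappa_2+(\kappa_0+o(1))\,\phi_2=\Lambda .$$
The limiting real-linear system is invertible. Its imaginary part gives $\kappa_2=-\operatorname{Im}\Lambda/\pi+o(1)<0$. The Hopf theorem completes the proof. ∎

## 7. Failure of Asymptotic Independence

In this section, we pass from the unstable equilibrium to the finite system. An unstable equilibrium still carries an invariant measure of the flow, so a further argument is needed. The idea that noise prevents concentration at unstable points is classical in stochastic approximation [14, 15]. Here Theorem 4(1) lets us avoid any assumption on the global dynamics.

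Let $Z^N$ be the Markov chain of scaled counts corresponding to $z$. It makes jumps $l/N$, for $l$ in a finite set, at rates $N\varrho_l(z)+O(1)$, where the $\varrho_l$ are polynomials.

The number of walkers is dominated by an infinite-server queue of mean $N\lambda\omega/\gamma$, and the other coordinates are bounded. The state with no walkers and all bikes in the first riding phase is accessible from every state. Hence the system has a unique stationary law, which is exchangeable in the stations, and the stationary laws of $Z^N$ are tight. By Kurtz's theorem [16, Chapter 11], $Z^N$ converges to the flow on bounded time intervals. Thus every limit point $\Pi$ of these laws is invariant under the flow.

**Theorem 5.** *In the setting of Theorem 4, let $\kappa<\kappa_L$ be sufficiently close to $\kappa_L$. Then the following hold in steady state.*

1. *Every limit point $\Pi$ satisfies $\Pi(\{z^*\})=0$.*
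2. *Two stations are not asymptotically independent:*
$$\liminf_{N\to\infty}\sum_{k=0}^K\Bigl(P\{X_1^N=X_2^N=k\}-P\{X_1^N=k\}^2\Bigr)>0 .$$
3. *Call a visit failed if a pedestrian finds no bike or a rider finds no dock. If $\rho=1$, then the lower limit, as $N\to\infty$, of the long-run fraction of failed visits is strictly larger than the fixed-point value $1/(K+1)$.*

**Proof.** Dots denote derivatives along the flow. We center the coordinates at $z^*$, which depends on $\kappa$.

**Step one: Two auxiliary functions.** For $\kappa$ near $\kappa_L$, the real parts of the noncritical eigenvalues stay below a negative constant. Their local strong stable manifold is therefore a smooth graph $z_u=h(z_s)$ in a bounded neighborhood $U$ of $z^*$ that does not depend on $\kappa$ [17]. Here $z_u\in\mathbb C\cong\mathbb R^2$ is the eigencoordinate of $s_1$, and $z_s$ collects the stable coordinates. Orbits on this graph converge to $z^*$.

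Put $\zeta=z_u-h(z_s)$. By invariance of the graph, $\dot\zeta=A(z)\zeta$ for a continuous real matrix $A$, and $A(z^*)$ is multiplication by $s_1$. After shrinking $U$, the function
$$g=\frac d{dt}\log|\zeta|^2$$
is bounded and continuous on $U\cap\{\zeta\ne0\}$. For $\kappa<\kappa_L$ it is at least $\delta=\operatorname{Re}s_1>0$ near $z^*$.

At $\kappa_L$ the equilibrium is asymptotically stable, so it has a smooth strict local Lyapunov function $W$ [18]. Take a small $c>0$. Let $\chi$ be a smooth nonincreasing function of $W$, equal to $1$ for $W\le c/2$ and to $0$ for $W\ge c$, and extend it by zero. Its support is a compact subset of $U$. The inequality $\dot W<0$ on the shell $c/2\le W\le c$ persists for $\kappa$ near $\kappa_L$. We fix such a $\kappa<\kappa_L$. Then $\dot\chi\ge0$ everywhere.

**Step two: A test function.** Let $\mathcal L_N$ be the generator of $Z^N$. For a constant $Q\ge1$, put
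$$V_N=\log(Q+N|\zeta|^2),\qquad\vartheta=\frac{N|\zeta|^2}{Q+N|\zeta|^2},\qquad S(z)=\sum_l\varrho_l(z)\,|D\zeta(z)\,l|^2 .$$
The derivatives of $V_N$ of order $j\ge1$ are $O(N^{j/2})$. Taylor's formula and the Cauchy–Schwarz inequality give, on the support of $\chi$,
$$\mathcal L_NV_N\ge\psi_N-O(N^{-1/2}),\qquad\psi_N=\vartheta g+\frac SQ(1-\vartheta)(1-2\vartheta),$$
where $\vartheta g=0$ if $\zeta=0$.

The jumps with positive rate at $z^*$ span the whole space: it suffices to take rentals by new customers, starts of walks, and phase changes. So $0<S_1\le S\le S_2$ near $z^*$. Choose $Q\ge3S_2/\delta$. Since $(1-\vartheta)(1-2\vartheta)\ge1-3\vartheta$, we get $\psi_N\ge S_1/Q$ in a fixed neighborhood of $z^*$. Moreover, the $\psi_N$ are uniformly bounded, and $\psi_N\to g$ locally uniformly on $\{\zeta\ne0\}$.

We have $0\le V_N=O(\log N)$ and $\mathcal L_N\chi\ge-O(1/N)$. The cross term in the product rule is $O(N^{-1/2})$. Stationarity therefore gives
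$$0=E\,\mathcal L_N(\chi V_N)(Z^N)\ge E\,(\chi\psi_N)(Z^N)-o(1).$$
By Poincaré recurrence, $\Pi$ gives no mass to the points other than $z^*$ whose orbits converge to $z^*$. Let $\mathcal E=\{\chi>0,\ \zeta\ne0\}$. Skorokhod's representation and Fatou's lemma yield
$$\frac{S_1}Q\,\Pi(\{z^*\})+\int_{\mathcal E}\chi g\,d\Pi\le0. \tag{21}$$

**Step three: Proof of (1).** The function $\chi$ is nondecreasing along orbits, so it is constant along $\Pi$-almost every orbit. The set $\mathcal E$ is forward invariant. Hence the measure $\chi\mathbf 1_{\mathcal E}\Pi$ is invariant, and for every $t>0$,
$$\int_{\mathcal E}\chi g\,d\Pi=\int_{\mathcal E}\chi(z)\,\frac{\log|\zeta(z_t)|^2-\log|\zeta(z)|^2}t\,\Pi(dz),$$
where $z_t$ is the orbit of $z$. The quotient is bounded by $\sup|g|$. It tends to zero in measure as $t\to\infty$, since the two logarithms have the same distribution. So the integral is zero, and (21) proves (1).

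**Step four: Proof of (2).** Suppose that $y$ is constant along a forward orbit. Then $w$ and $b$ converge. Equation (1) excludes $y_K=1$ and gives $a=bu_1/(1-y_K)$, so $a$ converges. The rate $bu_1+ay_K$ at which rides start converges too, and hence so do all $r_i$. The orbit thus tends to an equilibrium, which must be $z^*$. By part (1) and recurrence, such orbits have $\Pi$-measure zero.

It follows from invariance that $y$ is not almost surely equal to a constant under $\Pi$. By exchangeability, the sum in part (2) equals $\sum_k\operatorname{Var}Y_k^N+O(1/N)$. Each of its limit points is $\sum_k\operatorname{Var}_\Pi y_k>0$ for some $\Pi$.

**Step five: Proof of (3).** Equation (1) gives the identity
$$\frac d{dt}\sum_{k=1}^Ku_k(1-u_k)=(a+b)\sum_{k=0}^Ky_k^2-(by_0+ay_K).$$
The visit rates are uniformly integrable, by the domination of the walkers. So each limit point of the fraction of failed visits is
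$$\frac{E_\Pi[by_0+ay_K]}{E_\Pi[a+b]}=\frac{E_\Pi\bigl[(a+b)\sum_ky_k^2\bigr]}{E_\Pi[a+b]} .$$
We have $a+b\ge\lambda$ and $\sum_ky_k^2\ge1/(K+1)$, with equality only for the uniform vector. By Step four, the ratio is strictly larger than $1/(K+1)$. ∎

**Remark 2.** Replace the Erlang rides in Theorem 5 by exponential rides with the same mean, and change nothing else. The fixed point $p$ is unchanged by Theorem 1, and it becomes exact by Theorem 3. Thus the large-system steady state is sensitive to the riding-time distribution, although the fixed point is not.

## 8. Concluding Remarks

For identical stations with walking customers, we have justified the fixed-point method under exponential rides, for all parameters and all walking laws with finite mean. We have also shown that it cannot be extended to general travel times.

The counterexamples lie near a bifurcation, with high demand, nearly deterministic rides, and walks much longer than rides. We have proved that the error of the method persists as $N\to\infty$, but not that it is large. The following questions remain open:

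- Is the fixed point always exact when the walks are exponential and the rides are general?
- Which riding laws, besides the exponential one, make it exact for every walking law?
- How large can the error become far from the bifurcation?

## References

[1] Q.-L. Li, C. Chen, R.-N. Fan, L. Xu and J.-Y. Ma. Queueing analysis of a large-scale bike sharing system through mean-field theory. arXiv:1603.09560, 2016.

[2] C. Fricker and N. Gast. Incentives and redistribution in homogeneous bike-sharing systems with stations of finite capacity. *EURO J. Transp. Logist.* 5, 2016.

[3] C. Fricker, N. Gast and H. Mohamed. Mean field analysis for inhomogeneous bike sharing systems. *Proc. AofA*, 2012.

[4] C. Fricker and D. Tibi. Equivalence of ensembles for large vehicle-sharing models. *Ann. Appl. Probab.* 27, 2017.

[5] H. Mohamed. A mean-field limit for bike-sharing on a Poisson–Voronoi tessellation. arXiv:2612.42917.

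[6] D. Cuesta, M. Jonckheere, B. Prabhu and O. Brun. Retrials in loss systems: mean-field analysis, Erlang bounds, and power-of-$d$ comparison. arXiv:2611.06267.

[7] A. Rybko and S. Shlosman. Poisson hypothesis for information networks, I and II. arXiv:math/0406110 and arXiv:math-ph/0410053.

[8] A. Rybko, S. Shlosman and A. Vladimirov. Spontaneous resonances and the coherent states of the queuing networks. *J. Stat. Phys.* 134, 2009.

[9] M. Benaïm and J.-Y. Le Boudec. A class of mean field interaction models for computer and communication systems. *Perform. Eval.* 65, 2008.

[10] J. C. Willems. Dissipative dynamical systems, Part I. *Arch. Rational Mech. Anal.* 45, 1972.

[11] T. Rolski. Queues with non-stationary input stream: Ross's conjecture. *Adv. Appl. Probab.* 13, 1981.

[12] A.-S. Sznitman. Topics in propagation of chaos. *Lecture Notes in Math.* 1464, Springer, 1991.

[13] B. D. Hassard, N. D. Kazarinoff and Y.-H. Wan. *Theory and Applications of Hopf Bifurcation.* Cambridge University Press, 1981.

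[14] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.

[15] J.-C. Fort and G. Pagès. Asymptotic behavior of a Markovian stochastic algorithm with constant step. *SIAM J. Control Optim.* 37, 1999.

[16] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.

[17] M. W. Hirsch, C. C. Pugh and M. Shub. *Invariant Manifolds.* Lecture Notes in Math. 583, Springer, 1977.

[18] J. L. Massera. Contributions to stability theory. *Ann. of Math.* 64, 1956.
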